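\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}[Prop]{Corollary}

\newcommand{\s}{\mathfrak{s}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof that Condition-Specific Changes Average Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural recordings contain changes which are shared by all experimental
conditions and changes which belong to only one of them. Blythe, Meinecke,
von B\"unau and M\"uller separate the two by pooling the conditions. Their
guarantee states that, under any projection, the pooled condition-specific
covariance is nearly stationary with high probability. We prove this guarantee
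in a few lines from the triangle inequality, the mean of a random projector and
Markov's inequality. For a projection of rank $r$ in $D$ dimensions we obtain an
explicit bound of order $\sqrt{r/D}$, whatever the number $K$ of conditions. We
also show that the unspecified constants of the original statement must depend
on the rank, and that they need not once its term $1/K$ is replaced by
$1/\sqrt{K}$.
\end{abstract}

\section{Introduction}

The distribution of a multivariate neural recording changes for several reasons
at once. A user of a brain computer interface, for example, grows tired, which
affects every condition of the experiment, and also improves at a particular
imagined movement, which affects only one. Stationary Subspace Analysis (SSA)
\cite{SSA} and its later variants \cite{Flumian,Sundararajan} find the
directions in which a time series changes, but do not say to which of these two
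kinds a change belongs.

Blythe et al.\ \cite{Blythe} proposed to apply SSA to epochs in which all
conditions are equally represented. The \emph{background} changes survive this
pooling, whereas the \emph{condition-specific} changes, which point in different
directions, should average out. Proposition~2.1 of \cite{Blythe}, the theoretical
result of that paper, quantifies this effect.

The argument given there, which is the only one we know of, examines the pooled
covariance along the non-stationary projection of each condition. It estimates
moments from the density of the angle between random subspaces \cite{Absil},
treats the entries of a random matrix as approximately independent, applies the
inequalities of Chebyshev and Boole, and asserts that the result carries over to
other projections.

This paper gives a direct proof. A condition can change the projected covariance
only to the extent that its non-stationary subspace \emph{overlaps} with the
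projection. The squared overlap is linear in the projector onto that subspace,
so its mean is determined by symmetry. We therefore need no angle distribution,
variance estimate, approximation, independence or union bound.

The tools are classical. The mean of a random projector is familiar from proofs
of the Johnson--Lindenstrauss lemma \cite[Section~5.3]{Vershynin}, and the way we
split a matrix along a subspace is standard in low-rank recovery \cite{Candes}.
In a supplementary result, on all projections at once, we bound the norm of an
average of projectors by the almost-orthogonality argument of Boas \cite{Boas}
and Bellman \cite{Bellman}. This norm also appears in work on random fusion
frames \cite{Bodmann} and on shared subspace estimation \cite{Yang}. No result of
these works is assumed below.

We recall the model and the original statement in Sections~\ref{sec:model}
and~\ref{sec:epochs}, and state our results in Section~\ref{sec:results}.
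Section~\ref{sec:examples} gives two examples which mark their limits. The whole
proof of the original guarantee is in Appendix~\ref{app:main}; the supplementary
results are proved in Appendix~\ref{app:extra}.

\section{Model and Convergence Guarantees}

This section fixes the notation and assumptions, which are those of
\cite{Blythe}, and then presents the bounds.

\subsection{Generative Model}
\label{sec:model}

In condition $k=1,\dots,K$ one observes the $D$-variate time series
\[
 \mathbf{x}_k(t)=A\mathbf{s}(t)+B_k\mathbf{r}_k(t),\qquad
 B_k\mathbf{r}_k(t)=B_k^\s\mathbf{r}_k^\s(t)+B_k^\n\mathbf{r}_k^\n(t).
\]
The background system $A\mathbf{s}(t)$ plays no part in what follows. The
condition-specific system mixes $D-d_n$ stationary sources $\mathbf{r}_k^\s$,
whose mean and covariance are constant, with $d_n\ge1$ non-stationary sources
$\mathbf{r}_k^\n$. The covariance \emph{between} the two groups may change over
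time, as is allowed in SSA \cite{ChangePoint}, and the columns of $B_k^\s$ need
not be orthogonal to those of $B_k^\n$.

\subsection{Epoch Covariances}
\label{sec:epochs}

Time is divided into $N$ epochs. Let $R_{i,k}$ be the covariance of
$B_k\mathbf{r}_k(t)$ in epoch $i$, for given $B_k$, and let
$\bar R_i=\frac1K\sum_kR_{i,k}$. The deviations from the average epoch are
\[
 \Delta_{i,k}=R_{i,k}-\frac1N\sum_{j=1}^NR_{j,k},\qquad
 \bar\Delta_i=\bar R_i-\frac1N\sum_{j=1}^N\bar R_j
 =\frac1K\sum_{k=1}^K\Delta_{i,k}.
\]
We write $\|\cdot\|_\F$ for the Frobenius norm and $\|\cdot\|$ for the spectral
norm. The assumptions are as follows.
\begin{itemize}
\item[(A1)] $\|\Delta_{i,k}\|_\F<\Gamma$ for all $i$ and $k$.
\item[(A2)] Each $B_k^\n$ is uniformly (Haar) distributed over the $D\times d_n$
matrices with orthonormal columns.
\item[(A3)] $B_k^\n$ and $B_l^\n$ are independent for $k\ne l$.
\end{itemize}
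By a \emph{projection} we mean any nonzero matrix $P$ with $D$ rows and
$\|P\|\le1$. This includes matrices with orthonormal columns and orthogonal
projectors.\footnote{Oblique projections are covered by rescaling, which
multiplies each bound by $\|P\|^2$.} Proposition~2.1 of \cite{Blythe} states
that, for fixed $d_n$ and $\Gamma$, any projection $P$ and any $\delta>0$,
\begin{multline}
\label{eq:original}
 \Pr\Bigg(\frac1N\sum_{i=1}^N\|P^\top\bar\Delta_iP\|_\F\\
 >\mathcal{O}\Big(\frac1K\Big)+\mathcal{O}\Big(\frac1{\sqrt D}\Big)
 +\mathcal{O}\Big(\frac1{\sqrt{\delta\sqrt D}}\Big)\Bigg)<\delta .
\end{multline}
The constants are not specified there, and the calculation is carried out for
projections of rank $d_n$. They have to be allowed to depend on the rank of $P$,
since \eqref{eq:original} is false otherwise (Section~\ref{sec:rank}).

\subsection{Theoretical Results}
\label{sec:results}

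We control the worst epoch rather than the average one, i.e.\ the quantity
\[
 V(P)=\max_{1\le i\le N}\|P^\top\bar\Delta_iP\|_\F .
\]

\begin{Prop}
\label{prop:main}
Assume (A1) and (A2). Let $P$ be any given projection and let $r$ be its rank.
Then, for all $K$, $N$, $D$ and $\delta>0$,
\[
 \Pr\left(V(P)>2\Gamma\sqrt{\frac{d_n\,r}{\delta D}}\,\right)<\delta .
\]
In particular, \eqref{eq:original} holds.
\end{Prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To compare the two bounds, note that $V(P)$ is at least the average in
\eqref{eq:original}, and that the threshold equals
\[
 2\Gamma\sqrt{\frac{d_n\,r}{\sqrt D}}\cdot\frac{1}{\sqrt{\delta\sqrt D}} .
\]
Thus the third term of \eqref{eq:original} suffices by itself, with constant
$2\Gamma\sqrt{d_nr}$, and even with constant $2\Gamma\sqrt{d_n}$ as long as
$r\le\sqrt D$. For fixed rank, the rate improves from $K^{-1}+D^{-1/4}$ to
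$D^{-1/2}$.

In \eqref{eq:original} the projection is given in advance. In practice it is
estimated from the data and may have rank close to $D$. The next result covers
this case, and it is here that independence and the number of conditions matter.

\begin{Prop}
\label{prop:uniform}
Assume (A1)--(A3), let $0<\delta\le1$ and put
\[
 \lambda=\frac1K+\frac{d_n}{\sqrt{\delta D}} .
\]
With probability greater than $1-\delta$, the following hold for all projections
$P$ simultaneously.
\begin{itemize}
\item[(a)] $V(P)\le2\Gamma\sqrt\lambda$.
\item[(b)] $V(P)\le\Gamma\lambda\sqrt{\rank P}$, provided that for each $k$ the
covariance between $\mathbf{r}_k^\s$ and $\mathbf{r}_k^\n$ is the same in all
epochs.
\end{itemize}
\end{Prop}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

Since $\sqrt\lambda\le1/\sqrt K+\sqrt{d_n}/\sqrt{\delta\sqrt D}$, part (a) gives
\eqref{eq:original} with $1/\sqrt K$ in place of $1/K$ and with constants which
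depend only on $\Gamma$ and $d_n$. Hence the whole pooled covariance becomes
stationary as $K,D\to\infty$. Part (b) applies, for instance, to the uncorrelated
sources simulated in \cite[Section~3.1]{Blythe}.

Lastly, we recover the intermediate claim in the appendix of \cite{Blythe}, which
concerns the $K$ non-stationary projections of the individual conditions. As in
that appendix, the term $\Gamma/K$ is the contribution of the condition to which
the projection belongs.

\begin{Cor}
\label{cor:own}
Assume (A1)--(A3). Let $P_1,\dots,P_K$ be random projections of rank at most
$d_n$, with $P_l$ independent of $B_k^\n$ whenever $k\ne l$. Then, for
$0<\delta\le1$,
\[
 \Pr\left(\max_lV(P_l)>\frac\Gamma K+\frac{3\Gamma d_n}{\sqrt{\delta\sqrt D}}
 \right)<\delta .
\]
\end{Cor}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

\section{Examples with Synthetic Sources}
\label{sec:examples}

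The two examples of this section are not used in the proofs. In both we take
$d_n=1$, $\Gamma=1$, $\delta=1/2$ and $D=K^4$, and let $K\to\infty$, so that
the threshold in \eqref{eq:original} is $\mathcal{O}(1/K)$ if its constants stay
bounded. The $b_k=B_k^\n$ are independent uniform unit vectors, and
$e_1,\dots,e_D$ is the standard basis. There are $N=2$ epochs, so
$\bar\Delta_2=-\bar\Delta_1$ and the average in \eqref{eq:original} equals $V(P)$.

\subsection{Projections of High Rank}
\label{sec:rank}

Let the sources be uncorrelated, and let the non-stationary source have variance
$3/2$ in the first epoch and $1/2$ in the second. Then
$\Delta_{i,k}=\pm\frac12b_kb_k^\top$, and for an orthogonal projector $P$,
\[
 V(P)^2=\frac1{4K^2}\sum_{k,l}(b_k^\top Pb_l)^2
 \ge\frac1{4K^2}\sum_k(b_k^\top Pb_k)^2 .
\]
Thus $V(I)\ge1/(2\sqrt K)$ for every realization. Removing a direction, as SSA
does, makes little difference: $V(I-e_1e_1^\top)\ge1/(4\sqrt K)$ unless
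$(e_1^\top b_k)^2>1/2$ for some $k$, which has probability at most $2K/D$. So
\eqref{eq:original} cannot hold with constants independent of the rank, and the
order $1/\sqrt K$ in Proposition~\ref{prop:uniform}(a) is the correct one.

\subsection{Projections Chosen from the Data}

Let $B_k^\s=[e_1\ \cdots\ e_{D-1}]$ for all $k$. Let the sources have unit
variance and be uncorrelated, except that the first stationary source and the
non-stationary source have correlation $1/4$ in the first epoch and $-1/4$ in the
second. With $\bar b=\frac1K\sum_kb_k$,
\[
 \Delta_{i,k}=\pm\tfrac14(b_ke_1^\top+e_1b_k^\top),\qquad
 \bar\Delta_i=\pm\tfrac14(\bar be_1^\top+e_1\bar b^\top).
\]
The last bracket has spectral norm $|e_1^\top\bar b|+\|\bar b\|$, so one of its
unit eigenvectors $p$ has $V(p)\ge\|\bar b\|/4$. Moreover
$K^2\|\bar b\|^2=K+\sum_{k\ne l}b_k^\top b_l$, and the sum has mean absolute
value at most $K^2/\sqrt D=1$. Hence $V(p)\ge1/(4\sqrt{2K})$ with probability at
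least $1-2/K$. The proviso in Proposition~\ref{prop:uniform}(b) therefore cannot
be dropped, even for rank one.

\section{Concluding Discussion}

The guarantee of \cite{Blythe} rests on one geometric fact: a given direction
has, on average, a fraction $d_n/D$ of its squared length in a random
$d_n$-dimensional subspace. Our proofs use the Haar distribution only through
this fact, so all three results hold for any distribution of subspaces which
shares it. An example is a non-stationarity confined to $d_n$ electrodes chosen
uniformly at random.

Like the original statement, the results concern the true epoch covariances. They
do not address the error of estimating these from finitely many samples, nor the
optimization performed by SSA.

\appendix
\appendixpage

\noindent We use the inequalities
$\|XY\|_\F\le\|X\|\,\|Y\|_\F\le\|X\|_\F\|Y\|_\F$ and their transposes, and
Markov's inequality in the following form: if $Z\ge0$ and $\E Z\le m$ with $m>0$,
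then $\Pr(Z>m/\delta)<\delta$.

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
Let $\Pi_k=B_k^\n(B_k^\n)^\top$ be the orthogonal projector onto the $k$-th
non-stationary subspace. The signal
$(I-\Pi_k)B_k\mathbf{r}_k(t)=(I-\Pi_k)B_k^\s\mathbf{r}_k^\s(t)$ has the same
covariance in every epoch, so $(I-\Pi_k)\Delta_{i,k}(I-\Pi_k)=0$. Equivalently,
\begin{equation}
\label{eq:split}
 \Delta_{i,k}=\Pi_k\Delta_{i,k}+(I-\Pi_k)\Delta_{i,k}\Pi_k .
\end{equation}
Multiply by $P^\top$ on the left and by $P$ on the right. Each of the two terms
is then a product of $\Pi_kP$ or its transpose, of $\Delta_{i,k}$, and of factors
of spectral norm at most one. By (A1),
\begin{equation}
\label{eq:overlap}
 \|P^\top\Delta_{i,k}P\|_\F\le2\Gamma\,\|\Pi_kP\|_\F\qquad\text{for all }i,k.
\end{equation}
By (A2), the matrix $\E\Pi_k$ commutes with every orthogonal matrix, so it is a
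multiple of $I$. Its trace is $d_n$, whence
\begin{equation}
\label{eq:mean}
 \E\Pi_k=\frac{d_n}{D}I,\qquad
 \E\|\Pi_kP\|_\F^2=\E\tr(\Pi_kPP^\top)\le\frac{d_nr}{D}.
\end{equation}
The triangle inequality, \eqref{eq:overlap}, convexity of the square and
\eqref{eq:mean} now give
\[
 \E\,V(P)^2\le\E\Big(\frac{2\Gamma}K\sum_{k=1}^K\|\Pi_kP\|_\F\Big)^2
 \le\frac{4\Gamma^2}{K}\sum_{k=1}^K\E\|\Pi_kP\|_\F^2
 \le\frac{4\Gamma^2d_nr}{D},
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Proofs of the Supplementary Results}
\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Put $W=[B_1^\n\ \cdots\ B_K^\n]$ and $S=WW^\top=\sum_k\Pi_k$. The diagonal blocks
of $W^\top W$ are identity matrices, so by (A3) and \eqref{eq:mean},
\[
 \E\|W^\top W-I\|_\F^2=\sum_{k\ne l}\E\tr(\Pi_k\Pi_l)\le\frac{K^2d_n^2}{D}.
\]
By Markov's inequality, with probability greater than $1-\delta$,
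\[
 \|S\|=\|W^\top W\|\le1+\|W^\top W-I\|_\F\le K\lambda .
\]
We work on this event, which involves neither $i$ nor $P$.

(a) The block row $[\Pi_1\ \cdots\ \Pi_K]$ has spectral norm $\|S\|^{1/2}$.
Multiplying it by a block column of matrices $Y_k$ with $\|Y_k\|_\F\le\Gamma$
gives
\[
 \Big\|\sum_k\Pi_kY_k\Big\|_\F\le\sqrt{K\lambda}\cdot\sqrt K\,\Gamma .
\]
Apply this with $Y_k=\Delta_{i,k}$ and with $Y_k=\Delta_{i,k}(I-\Pi_k)$. By
\eqref{eq:split}, $K\bar\Delta_i$ is the first sum plus the transpose of the
second. Hence
$\|P^\top\bar\Delta_iP\|_\F\le\|\bar\Delta_i\|_\F\le2\Gamma\sqrt\lambda$.

(b) Now only the covariance of $\mathbf{r}_k^\n$ changes, so
$\Delta_{i,k}=\Pi_k\Delta_{i,k}\Pi_k$ and
$|x^\top\Delta_{i,k}x|\le\Gamma\,x^\top\Pi_kx$ for every vector $x$. Averaging over
$k$ gives $\|\bar\Delta_i\|\le\Gamma\|S\|/K\le\Gamma\lambda$. Thus
$P^\top\bar\Delta_iP$ has at most $\rank P$ nonzero singular values, each at most
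$\Gamma\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:own}]
If $K>\sqrt D$, then $\lambda\le2d_n/(\delta\sqrt D)$, and the claim follows from
Proposition~\ref{prop:uniform}(a) because $2\sqrt{2d_n}\le3d_n$. Let
$K\le\sqrt D$. The bound \eqref{eq:overlap} is deterministic. Using it for
$k\ne l$, and (A1) for $k=l$, we get
\[
 \max_lV(P_l)\le\frac\Gamma K+2\Gamma\sqrt Z,\qquad
 Z=\frac1K\sum_{l=1}^K\sum_{k\ne l}\|\Pi_kP_l\|_\F^2 .
\]
By independence and \eqref{eq:mean}, $\E Z\le Kd_n^2/D\le d_n^2/\sqrt D$, and
Markov's inequality applies once more.
\end{proof}

\end{document}
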